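\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newproof{proof}{Proof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\codim}{codim}
\def\Wt{\widetilde{W}}

\begin{document}
\begin{frontmatter}
\title{BDDC with graded subobjects: fewer constraints and sharp condition number bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The BDDC preconditioner with constraints on subobjects of size $L$ has condition number at most $C(1+\log(L/h))^2$. In three dimensions it uses on the order of $(H/L)^2$ constraints per subdomain. We show that $O(H/L)$ averages, on subobjects graded towards the wirebasket, give the same bound. This holds for linear elements on quasi-uniform meshes, for subdomains made of boundedly many shape-regular cells of size $H$, and for any coefficient that is constant on each cell. For the Laplacian on cubic subdomains, we prove that the smallest condition number attainable with $m\ge m_0$ constraints per subdomain is asymptotic to $(16/\pi^4)\log^2(H/(mh))$ as $H/(mh)\to\infty$, and that graded subobjects attain it. The minimum is over all linear constraints and all weightings that couple only two subdomains on each face, deluxe scaling included. On square subdomains, the optimal order is $(1+m^{-1}\log(H/h))^2$.
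\end{abstract}

\begin{keyword}
BDDC \sep coarse space \sep optimal preconditioner \sep lower bounds \sep heterogeneous problems
\MSC[2010] 65N55 \sep 65N22 \sep 65F08
\end{keyword}
\end{frontmatter}

\section{Introduction}

With a fixed number of constraints per subdomain, the BDDC method \cite{Dohrmann} and the FETI-DP method satisfy $\kappa\le C(1+\log(H/h))^2$, where $H$ and $h$ are the subdomain and mesh sizes \cite{KWD,MD,TW}. Badia, Mart\'in and Nguyen \cite{BMN} cut the interface into subobjects of size $L$ and constrained their averages. For the resulting preconditioner, BDDC-SO, they proved
\begin{equation}\label{eq:old}
\kappa\le C\big(1+\log(L/h)\big)^2 .
\end{equation}
In $\mathbb R^n$ there are on the order of $(H/L)^{n-1}$ such subobjects per subdomain. Thus \eqref{eq:old} gives $\kappa=O(1)$ only when a fixed fraction of the interface unknowns enters the coarse problem.

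Adaptive methods \cite{MSS,KCW,PD} reach a prescribed condition number by solving local eigenproblems, but the number of constraints is then an output of the computation. The order $\log^2(H/h)$ is known to be sharp for several classical substructuring methods \cite{BS,BH,Brenner}, and constants for two-dimensional BDDC have been estimated by local Fourier analysis \cite{BHM}. To our knowledge, neither the best condition number for a given number of constraints nor the leading constant in \eqref{eq:old} has been determined.

In this work, we let the subobjects grow with their distance from the wirebasket, as in a Whitney decomposition. We consider linear elements on quasi-uniform meshes, and subdomains made of boundedly many shape-regular cells. We prove that $O(m)$ averages per subdomain give
\begin{equation}\label{eq:new}
\kappa\le C\Big(1+\frac1m\log\frac Hh\Big)^2\quad(n=2),\qquad
\kappa\le C\Big(1+\log_+\frac{H}{mh}\Big)^2\quad(n=3),
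\end{equation}
where $\log_+=\max\{\log,0\}$, for arbitrary jumps of the coefficient between cells (Corollary~\ref{cor:upper}). The number of constraints needed for $\kappa=O(1)$ therefore falls from $H/h$ to $\log(H/h)$ in 2D, and from $(H/h)^2$ to $H/h$ in 3D.

For the Laplacian on square or cubic subdomains we also prove the converse. No choice of linear constraints improves on \eqref{eq:new}, provided that the weighting couples only two subdomains on each face. In 3D the upper and lower bounds have the same leading constant, $16/\pi^4$. This is also the asymptotic value of $C$ in \eqref{eq:old} for the uniform subobjects of \cite{BMN} on cubes (Corollary~\ref{cor:opt}).

\section{Model problem and BDDC framework}

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a Lipschitz polygon or polyhedron. It carries a conforming, shape-regular, quasi-uniform coarse mesh of simplices or parallelepipeds with largest edge length $H$. We call its closed elements \emph{cells}. The fine mesh is a shape-regular, quasi-uniform simplicial refinement with largest element diameter $h\le H$. Let $U\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and $I_h$ the nodal interpolation. We seek $u\in U$ with
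\[
a(u,v):=\int_\Omega\alpha\nabla u\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in U,
\]
where $\alpha$ equals a constant $\alpha_K>0$ on each cell $K$.

The subdomains $\Omega_1,\dots,\Omega_N$ are nonoverlapping connected unions of cells, with interface $\Gamma$. Let $W$ consist of the finite element functions that are continuous on each subdomain and vanish on $\partial\Omega$. We write $w_K$ for the restriction of $w$ to $K$, extend $a$ cellwise, and put $\|w\|^2=\sum_K\alpha_K|w_K|^2_{H^1(K)}$. Let $P$ be the $a$-orthogonal projection onto $U_I=\{u\in U:u|_\Gamma=0\}$. We use the abstract form of BDDC from \cite{MSD}.

\begin{definition}
Let $U\subset\Wt\subset W$ be a subspace on which $\|\cdot\|$ is a norm. Let $E$ be a linear projection of $\Wt$ onto $U$, and let $Q=(I-P)E$. The BDDC preconditioner maps $r\in U'$ to $v_1+Qv_2$, where $v_1\in U_I$ and $v_2\in\Wt$ satisfy
\[
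a(v_1,z)=\langle r,z\rangle\quad\forall z\in U_I,\qquad a(v_2,z)=\langle r,Qz\rangle\quad\forall z\in\Wt .
\]
\end{definition}

The preconditioned operator is $P+QQ^*$, where $Q^*$ is the $a$-adjoint. It is the identity on $U_I$. On $(I-P)U$ we have $\|u\|^2=a(Qu,u)\le\|u\|\,\|Q^*u\|$, so the eigenvalues there are at least one. Hence its condition number satisfies
\begin{equation}\label{eq:kappa}
\kappa\le\max\{1,\|Q\|^2\},\quad\text{with equality if }U_I\ne\{0\}.
\end{equation}
Moreover, $\|Qw\|\le\|v\|$ for every $v\in U$ that equals $Ew$ on $\Gamma$.

In the \emph{model partition}, $\Omega=(0,1)^n$, $\alpha=1$, and the subdomains and cells are the same $N=H^{-n}\ge2^n$ squares or cubes of side $H$. The fine mesh need not be structured.

The constants $c$, $C$, and those hidden in $\lesssim$, $\simeq$ and $O(\cdot)$, depend only on the shape regularity and quasi-uniformity of the two meshes and on the number $\gamma$ below.

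\section{Constraints associated with graded subobjects}

A \emph{face} $F$ is a closed $(n-1)$-dimensional face of a cell, and $\partial F$ is its relative boundary. The union of the sets $\partial F$ is the \emph{wirebasket}. An \emph{interface face} separates two subdomains. We write $X_h$ for the set of nodes in $X$, and
\[
F_h(y,R)=\{x\in F_h:|x-y|\le R\},\qquad \delta_F(x)=h+\dist(x,\partial F).
\]
The regularity of the meshes gives, for $y\in F_h$ and $R,t\ge h$,
\begin{equation}\label{eq:count}
\#F_h(y,R)\simeq\Big(\frac{\min\{R,H\}}h\Big)^{n-1},\qquad
\#\{x\in F_h(y,R):\delta_F(x)\le t\}\lesssim\frac{tR^{n-2}}{h^{n-1}} .
\end{equation}

The \emph{subobjects} are pairwise disjoint nonempty sets of nodes on $\Gamma$. Each is a cell vertex, or lies in the relative interior of one edge or face. They need not be connected or shape regular. Each node on $\partial\Omega$ is also regarded as a subobject; its constraint is void and is not counted.

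Let $\bar g_S$ denote the arithmetic mean of $g$ over a set $S$ of nodes. The space $\Wt$ consists of those $w\in W$ for which, on each subobject $S$, the mean of $w_K$ is the same for all cells $K\supset S$. The weighting is that of \cite{BMN}, with the cells in the role of the subsubdomains:
\begin{equation}\label{eq:E}
Ew(x)=\sum_{K\ni x}\omega_K(x)w_K(x),\qquad \omega_K(x)=\alpha_K\Big/\sum_{K'\ni x}\alpha_{K'} .
\end{equation}

Fix $\gamma\in(0,1]$. We measure a family of subobjects by a number $\rho\ge1$ for which the following conditions hold.
\begin{enumerate}
\item[(A1)] For every interface face $F$ and every $x\in F_h$, there is $R\in[h,\rho\,\delta_F(x)]$ such that the subobjects contained in $F_h(x,R)$ together have at least $\gamma\,\#F_h(x,R)$ nodes.
\item[(A2)] If $\alpha$ is not constant, then every cell vertex on $\Gamma$ is a subobject and, for $n=3$, the other wirebasket nodes on $\Gamma$ are covered by subobjects of diameter at most $\rho h$.
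\end{enumerate}

For $h\le L\le H$, we call a family \emph{$L$-graded} if it covers all nodes on $\Gamma$ and
\[
\diam S\le4\big(L+\dist(S,\partial F)\big)
\]
for every interface face $F$ and every subobject $S\subset F$.

\begin{lemma}\label{lem:graded}
The following hold with a $\gamma$ that depends only on the regularity of the meshes.
\begin{enumerate}
\item[(i)] An $L$-graded family satisfies (A1) and (A2) with $\rho=9L/h$. In (A1) one can take $R=9(L+\dist(x,\partial F))$.
\item[(ii)] For $n=3$ there is an $L$-graded family with $O(H/L)$ subobjects per cell.
\item[(iii)] For $n=2$ and $q\ge2$ there is a family with $\rho=q$ and $O(1+\log(H/h)/\log q)$ subobjects per cell.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $t=L+\dist(x,\partial F)$. A subobject that meets $F_h(x,t)$ has diameter at most $8t$, so it lies in $F_h(x,9t)$. These subobjects cover $F_h(x,t)$, and \eqref{eq:count} gives (A1). Subobjects on the wirebasket have diameter at most $4L$, which gives (A2).

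(ii) Take the cell vertices on $\Gamma$. Group the interior nodes of each edge on $\Gamma$ by the cubes of a grid of spacing $L$. Divide the interior nodes of each interface face into the layers
\[
\dist(x,\partial F)<L\quad(j=0),\qquad 2^{j-1}L\le\dist(x,\partial F)<2^jL\quad(j\ge1),
\]
and group layer $j$ by the cubes of a grid of spacing $2^jL$. The diameters in layer $j$ are at most $\sqrt3\,2^jL$, so the family is $L$-graded. A nonempty layer meets $O(2^{-j}H/L)$ cubes, and we sum over $j$.

(iii) Take the cell vertices on $\Gamma$. Group the interior nodes of each interface face by their nearer endpoint and by the integer $j$ with $q^jh\le\delta_F(x)<q^{j+1}h$. Given $x\in F_h$ with index $j$, put $R=q^{j+1}h$. Its nearer endpoint and the groups of index at most $j$ attached to that endpoint lie in $F_h(x,R)$. They contain all nodes at distance less than $\min\{R-h,|F|/2\}$ from the endpoint, and there are $\gtrsim\min\{R,H\}/h$ of these. \qed
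\end{proof}

\section{Convergence Analysis}

We work with the discrete trace seminorm
\[
[g]_X^2=h^{2n-2}\sum_{x,y\in X_h,\ x\ne y}\frac{|g(x)-g(y)|^2}{|x-y|^n}.
\]
Seminorms of this kind are used for hybrid methods in \cite{BDT,BDMT}. The next lemma is standard.

\begin{lemma}\label{lem:trace}
If $g$ is discrete harmonic in a cell $K$, then $|g|_{H^1(K)}\simeq[g]_{\partial K}$.
\end{lemma}
\begin{proof}
By the trace and discrete extension theorems \cite[Chapter 4]{TW}, $|g|^2_{H^1(K)}$ is comparable to the integral of $|g(x)-g(y)|^2|x-y|^{-n}$ over $\partial K\times\partial K$. Split this integral over pairs $\tau,\tau'$ of boundary simplices, and compare each term with the part of $[g]^2_{\partial K}$ in which $x\in\tau$ and $y\in\tau'$. If $\tau\cap\tau'=\emptyset$, then $|x-y|$ varies by a bounded factor, and the two are comparable by equivalence of norms on affine functions. Otherwise both are comparable to $h^{n-2}(\osc_{\tau\cup\tau'}g)^2$. Each pair of nodes occurs a bounded number of times. \qed
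\end{proof}

Put $\Lambda=1+\log\rho$. For an $L$-graded family in 3D, let $V_F$ be the set of vertices of $F$, and let
\[
\delta'_F(x)=\delta_F(x)+\min\{L,\dist(x,V_F)\}.
\]
We now prove some Hardy inequalities. Chaining averages across scales is a familiar way to obtain fractional inequalities of this type, cf.\ \cite{Dyda}. Here the constraints end each chain early.

\begin{lemma}\label{lem:hardy}
Assume (A1). Let $F$ be an interface face, and let $g$ have mean zero on every subobject in $F$. Then
\[
\text{(a)}\ \sum_{x\in F_h}h^{n-1}\frac{g(x)^2}{\delta_F(x)}\lesssim\Lambda^2[g]_F^2,\qquad
\text{(b)}\ \sum_{x\in F_h}h^{n}\frac{g(x)^2}{\delta_F(x)^2}\lesssim\Lambda[g]_F^2 .
\]
If $n=3$ and the family is $L$-graded, then also
\[
\text{(c)}\ \sum_{x\in F_h}h^{2}\frac{g(x)^2}{\delta'_F(x)}\lesssim[g]_F^2 .
\]
Finally, let $n=3$, and let $F$ be any face and $g$ any function on $F_h$. For disjoint sets $S$ of nodes on an edge of $F$, each of diameter at most $\rho h$,
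\[
\text{(d)}\ h\sum_S\sum_{x\in S}|g(x)-\bar g_S|^2\lesssim\Lambda[g]_F^2 .
\]
\end{lemma}
\begin{proof}
Let $R_k=2^kh$ for $0\le k\le J$, where $J$ is the first index with $R_J\ge\diam F$. Put $B_k(x)=F_h(x,R_k)$, and let $o_k(x)$ be the standard deviation of $g$ on $B_k(x)$. We begin with two observations.

First, if $R\ge h$, $X\subset F_h(x,R)$ and $\#X\gtrsim\#F_h(x,R)$, then
\begin{equation}\label{eq:chain}
|g(x)-\bar g_X|\lesssim\sum_{k:\,R_k\le2R}o_k(x).
\end{equation}
Indeed, for nonempty $Y\subset B_k(x)$, the means over $Y$ and $B_k(x)$ differ by at most $(\#B_k(x)/\#Y)^{1/2}o_k(x)$. Let $l$ be the first index with $R_l\ge R$, or $l=J$ if there is none. We apply this bound to the inclusions $\{x\}\subset B_0(x)\subset\dots\subset B_l(x)\supset X$. All the ratios of cardinalities are bounded, by \eqref{eq:count}.

Second, let $p_k\ge0$ satisfy $\sum_{x\in B_k(y)}h^{n-1}p_k(x)\le\beta R_k^{n-2}$ for all $k$ and all $y\in F_h$. Then
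\begin{equation}\label{eq:schur}
\sum_k\sum_{x\in F_h}h^{n-1}p_k(x)o_k(x)^2\lesssim\beta[g]_F^2 .
\end{equation}
Indeed, $o_k(x)^2\lesssim(h/R_k)^{2n-2}\sum_{y,z\in B_k(x)}|g(y)-g(z)|^2$. Summing first over $x$ bounds the left side of \eqref{eq:schur} by
\[
C\beta h^{2n-2}\sum_{y\ne z}|g(y)-g(z)|^2\sum_{k:\,2R_k\ge|y-z|}R_k^{-n},
\]
and the inner sum is $O(|y-z|^{-n})$.

(a) Write $\delta=\delta_F(x)$. Let $X$ be the union of the subobjects in (A1). Since they are disjoint, $\bar g_X=0$, so $|g(x)|\lesssim\sum_{R_k\le2\rho\delta}o_k(x)$. Also $\sum_{R_k\le2\rho\delta}\min\{1,R_k/\delta\}^{1/2}\lesssim\Lambda$. The Cauchy--Schwarz inequality gives
\[
\frac{g(x)^2}{\delta}\lesssim\Lambda\sum_kp_k(x)o_k(x)^2,\qquad
p_k(x)=\frac{\max\{1,\delta/R_k\}^{1/2}}{\delta}\,\mathbf 1_{\{R_k\le2\rho\delta\}} .
\]
Consider $\sum_{x\in B_k(y)}h^{n-1}p_k(x)$. The nodes with $\delta\ge R_k$ have $p_k\le1/R_k$ and contribute $O(R_k^{n-2})$. The other nodes with $p_k\ne0$ lie in $O(\Lambda)$ layers $2^jh\le\delta<2^{j+1}h$. By \eqref{eq:count}, each layer contributes $O(R_k^{n-2})$. Thus \eqref{eq:schur} applies with $\beta\lesssim\Lambda$.

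(b) Replace $p_k$ by $hp_k/\delta$. Layer $j$ gains a factor $2^{-j}$, so now $\beta\lesssim1$.

(c) Write $\delta'=\delta'_F(x)$ and $t=L+\dist(x,\partial F)$. By Lemma~\ref{lem:graded}(i) and \eqref{eq:chain}, $|g(x)|\lesssim\sum_{R_k\le18t}o_k(x)$. Since $\sum_k\min\{R_k/\delta',\delta'/R_k\}^{1/2}\lesssim1$, we get
\[
\frac{g(x)^2}{\delta'}\lesssim\sum_kp_k(x)o_k(x)^2,\qquad
p_k(x)=\frac{\max\{R_k/\delta',\delta'/R_k\}^{1/2}}{\delta'}\,\mathbf 1_{\{R_k\le18t\}} .
\]
If $18\delta'\ge R_k$, then $p_k\lesssim1/R_k$. If $18\delta'<R_k\le18t$, then $\dist(x,V_F)<L$. In that case $h+\dist(x,V_F)\le\delta'<R_k$, so
\[
p_k\le R_k^{1/2}\big(h+\dist(x,V_F)\big)^{-3/2}.
\]
The sum of $h^2p_k$ over all nodes of the second kind is $O(R_k)$. Again $\beta\lesssim1$.

(d) Fix $x_S\in S$, and let $c_S$ be the mean of $g$ over $F_h(x_S,\rho h)$. By \eqref{eq:chain} with $R=2\rho h$, we have $|g(x)-c_S|^2\lesssim\Lambda\sum_ko_k(x)^2$ for $x\in S$. Replacing $c_S$ by $\bar g_S$ does not increase the sum of squares over $S$. Apply \eqref{eq:schur} with $p_k=1/h$ on the edge and $p_k=0$ elsewhere. \qed
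\end{proof}

\begin{theorem}\label{thm:main}
Under (A1) and (A2), $\|\cdot\|$ is a norm on $\Wt$, and the preconditioner with the weights \eqref{eq:E} satisfies
\[
\kappa\le C(1+\log\rho)^2 .
\]
The constant is independent of $h$, $H$, $N$, $\rho$ and the values $\alpha_K$.
\end{theorem}
\begin{proof}
Let $w\in\Wt$. For a face $F=K\cap K'$, put $g_F=w_{K'}-w_K$. This jump has mean zero on each subobject in $F$, and it vanishes unless $F$ is an interface face. If $\|w\|=0$, each $g_F$ is constant, hence zero by (A1). The boundary condition then gives $w=0$.

At the nodes of $\partial K$, put
\[
z_K(x)=Ew(x)-w_K(x)=\sum_{K'\ni x}\omega_{K'}(x)\big(w_{K'}(x)-w_K(x)\big).
\]
For $K'\ne K$ we have $\alpha_K\omega_{K'}^2\le\min\{\alpha_K,\alpha_{K'}\}$. Let $z$ be any cellwise finite element function with the boundary values $z_K$. Then $w+z$ belongs to $U$ and equals $Ew$ on $\Gamma$, so
\begin{equation}\label{eq:z}
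\|Qw\|\le\|w\|+\|z\| .
\end{equation}
We build $z$ from face terms and a wirebasket term.

\emph{Faces.} Let $F=K\cap K'$ be an interface face. At its interior nodes $z_K=\omega_{K'}g_F$, and $\omega_{K'}$ is constant. Let $z_{K,F}$ be discrete harmonic in $K$, with these values, and zero at the other nodes of $\partial K$. If $x$ is interior to $F$ and $y$ is one of the other nodes, then $|x-y|\gtrsim\delta_F(x)$. Summation over dyadic shells gives $\sum_yh^{n-1}|x-y|^{-n}\lesssim1/\delta_F(x)$. By Lemmas~\ref{lem:trace} and \ref{lem:hardy}(a),
\begin{align*}
\alpha_K|z_{K,F}|^2_{H^1(K)}
&\lesssim\min\{\alpha_K,\alpha_{K'}\}\Big([g_F]_F^2+\sum_{x\in F_h}h^{n-1}\frac{g_F(x)^2}{\delta_F(x)}\Big)\\
&\lesssim\Lambda^2\big(\alpha_K|w_K|^2_{H^1(K)}+\alpha_{K'}|w_{K'}|^2_{H^1(K')}\big).
\end{align*}

\emph{Wirebasket.} On each $K$, let $z^{\rm w}$ equal $z_K$ at the wirebasket nodes and vanish at all other nodes. We claim that
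\begin{equation}\label{eq:wire}
\|z^{\rm w}\|^2\lesssim\sum_K\alpha_Kh^{n-2}\sum_{x\in K_h}z^{\rm w}_K(x)^2\lesssim\Lambda\|w\|^2 .
\end{equation}
The first bound is an inverse inequality. For the second, only nodes $x\in\Gamma\setminus\partial\Omega$ contribute.

Suppose that $\alpha$ is constant. Any two cells containing $x$ are joined by a bounded chain of cells in which neighbours share a face $F\ni x$. For these faces $\delta_F(x)=h$. Hence $z_K(x)^2\lesssim\sum_{F\ni x}g_F(x)^2$, and Lemma~\ref{lem:hardy}(b) applies.

Otherwise, (A2) gives $z_K=0$ at the cell vertices, which settles $n=2$. For $n=3$ and $x$ in a subobject $S$ on an edge, the constraint gives
\[
w_{K'}(x)-w_K(x)=\big(w_{K'}(x)-\overline{(w_{K'})}_S\big)-\big(w_K(x)-\overline{(w_K)}_S\big).
\]
We apply Lemma~\ref{lem:hardy}(d) to $w_K$ and $w_{K'}$, and use the bound on $\alpha_K\omega_{K'}^2$. This proves \eqref{eq:wire}.

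Each cell has boundedly many faces and neighbours. Summing the estimates gives $\|z\|\lesssim\Lambda\|w\|$, and \eqref{eq:kappa} and \eqref{eq:z} finish the proof. \qed
\end{proof}

\begin{corollary}\label{cor:upper}
For every $m\ge1$ there is a family with $O(m)$ subobjects per cell for which \eqref{eq:new} holds, with $C$ independent of $\alpha$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:graded} with $q=\max\{2,(H/h)^{1/m}\}$ for $n=2$, and with $L=\max\{h,H/m\}$ for $n=3$. \qed
\end{proof}

\begin{remark}
Suppose that the subsubdomains of \cite{BMN} form a coarse mesh as above, and that all their vertices, edges and faces on $\Gamma$ are constrained. Taking them as cells, Theorem~\ref{thm:main} gives \eqref{eq:old}. Condition (A1) also allows many constraints to be dropped. Selections consisting of edge averages alone, which \cite{BMN} admits, are not treated here.
\end{remark}

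\section{The leading constant}

We refine the face estimate by using cutoff functions of the classical kind \cite[Chapter 4]{TW}, chosen to be linear in the angle around each edge.

\begin{theorem}\label{thm:const}
Consider the model partition with $n=3$ and the weights \eqref{eq:E}. Every $L$-graded family satisfies
\[
\sqrt\kappa\le\frac4{\pi^2}\log\frac Lh+C\Big(1+\log\frac Lh\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Put $T=\log(L/h)$, so that $\Lambda\simeq1+T$. Let $w\in\Wt$.

\emph{Step 1: extension of the jumps.} For a face $F=K\cap K'$, reflect $w_{K'}$ across $F$ and subtract $w_K$. Apply a Scott--Zhang operator \cite{SZ} on $K$ that preserves the trace on $F$. This gives a finite element function $G_F$ on $K$ with
\[
G_F|_F=g_F,\qquad |G_F|_{H^1(K)}\lesssim|w_K|_{H^1(K)}+|w_{K'}|_{H^1(K')} .
\]
For $F\subset\partial\Omega$, put $G_F=0$.

Write $x\in K$ as $(x',y)$, with $x'\in F$ and $y=\dist(x,F)$. For $D>0$, Hardy's inequality gives
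\[
\int_0^H\frac{G_F^2}{(D+y)^2}\,dy\le\frac{2g_F(x')^2}{D}+8\int_0^H|\partial_yG_F|^2\,dy .
\]
We use this with $D=\delta'_F(x')$, for which $D+y\lesssim\delta'_F(x)$. We also use it with $D=\delta_F(x')^2/h$, for which $D+y\lesssim\delta_F(x)^2/h$. Both choices vary by a bounded factor on each element, so the integrals over $F$ are comparable to nodal sums. Lemma~\ref{lem:hardy}(b) and (c) yield
\begin{equation}\label{eq:vol}
\sum_{K,F}\int_K\Big(|\nabla G_F|^2+\frac{G_F^2}{\delta_F'^2}\Big)\lesssim\|w\|^2,\qquad
\sum_{K,F}\int_K\frac{h^2G_F^2}{\delta_F^4}\lesssim\Lambda\|w\|^2 .
\end{equation}

\emph{Step 2: the lifting.} Let $\mu(x)=\dist(x,\partial K\setminus F)$. Define $\vartheta_F=\frac2\pi\arctan(\mu/y)$, with $\vartheta_F=1$ in the interior of $F$ and $\vartheta_F=0$ on $\partial F$. Then $0\le\vartheta_F\le1$ and $|\nabla\vartheta_F|\lesssim1/\dist(x,\partial F)$, so $|\nabla I_h\vartheta_F|\lesssim1/\delta_F$. In \eqref{eq:z} we may take $z=z^{\rm f}+z^{\rm w}$, where
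\[
z^{\rm f}_K=\frac12\sum_{F\subset K}I_h(\vartheta_FG_F).
\]
On each element, $|\nabla I_h(\vartheta_FG_F)-G_F\nabla I_h\vartheta_F|\lesssim|\nabla G_F|$.

Around an edge $e=F\cap F'$ of $K$, use cylindrical coordinates $(r,\theta,s)$, with $0<s<H$ and with $\theta\in(0,\pi/2)$ measured from $F$. Put
\[
\sigma(s)=\min\{L,\ s/4,\ (H-s)/4\},\qquad C_{K,e}=\{2h<r<\sigma(s)\}.
\]
The regions $\{r<2\sigma(s)\}$ of the twelve edges of $K$ are disjoint, and
\begin{equation}\label{eq:cone}
\min\{L,\dist(x,V_F)\}\le r+4\sigma(s).
\end{equation}
On the elements that meet $C_{K,e}$ we have $\vartheta_F=1-2\theta/\pi$ and $\vartheta_{F'}=2\theta/\pi$. Hence, in $C_{K,e}$,
\[
\nabla\vartheta_F=-\nabla\vartheta_{F'},\qquad|\nabla\vartheta_F|=\frac2{\pi r},\qquad
|\nabla(I_h\vartheta_F-\vartheta_F)|\lesssim\frac h{\delta_F^2}.
\]
Now let $x$ lie outside the four sets $C_{K,e}$ with $e\subset F$, and consider the edge of $F$ nearest to $x$. Either $r\le2h$, and then $1/\delta_F\lesssim h/\delta_F^2$. Or $r\ge\sigma(s)$, and then $1/\delta_F\lesssim1/\delta'_F$ by \eqref{eq:cone}. Therefore \eqref{eq:vol} gives
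\begin{equation}\label{eq:lift}
\|z^{\rm f}\|\le\frac1\pi\Big(\sum_{K,e}\int_{C_{K,e}}\frac{|G_F-G_{F'}|^2}{r^2}\Big)^{1/2}+C\Lambda^{1/2}\|w\| .
\end{equation}

\emph{Step 3: angular means.} For a finite element function $v$ on $K$, let $\osc v$ be its oscillation on the quarter circle with given $(r,s)$. The Cauchy--Schwarz inequality in $\theta$ gives
\begin{equation}\label{eq:arc}
\iint(\osc v)^2\,\frac{dr\,ds}r\le\frac\pi2|v|^2_{H^1(K)},
\end{equation}
where the integral is over any set of quarter circles contained in $K$. Let $A_K(r,s)$ be the mean of $w_K$ on the quarter circle. For $F=K\cap K'$,
\begin{equation}\label{eq:mean}
|G_F-(A_{K'}-A_K)|\le\osc G_F+\osc w_K+\osc w_{K'} .
\end{equation}
If $e\subset\partial\Omega$, every cell $K\supset e$ has a Dirichlet face containing $e$, so $|A_K|\le\osc w_K$. Such edges therefore contribute $O(\|w\|^2)$ to the sum in \eqref{eq:lift}.

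Around any other edge, number the four cells cyclically. By \eqref{eq:arc} and \eqref{eq:mean}, we may replace $G_F-G_{F'}$ in the $i$th cell by $\pm(A_{i+1}-A_{i-1})$, at a total cost of $O(\|w\|)$. Put
\[
|\psi|_e^2=\iint_{2h<r<\sigma(s)}\psi^2\,\frac{dr\,ds}r .
\]
Integrating in $\theta$, we obtain
\begin{equation}\label{eq:lift2}
\|z^{\rm f}\|\le\frac1{\sqrt\pi}\Big(\sum_e|A_1-A_3|_e^2+|A_2-A_4|_e^2\Big)^{1/2}+C\Lambda^{1/2}\|w\| .
\end{equation}

\emph{Step 4: a one-dimensional inequality.} Let $\psi$ be $A_1-A_3$ or $A_2-A_4$, and fix $s$ with $\sigma=\sigma(s)>2h$. Choose $\sigma'\in(\sigma,2\sigma)$ with $\psi(\sigma')^2\log2\le\int_\sigma^{2\sigma}\psi^2\,dr/r$. In the variable $\log r$, the interval $(2h,\sigma')$ has length at most $T$. Wirtinger's inequality for $\psi-\psi(\sigma')$, which vanishes at one end, gives
\[
\Big(\int_{2h}^\sigma\psi^2\frac{dr}r\Big)^{1/2}\le\frac{2T}\pi\Big(\int_0^{2\sigma}|\partial_r\psi|^2\,r\,dr\Big)^{1/2}+C\Big(T\int_\sigma^{2\sigma}\psi^2\frac{dr}r\Big)^{1/2}.
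\]
We take the $L^2$ norm of this inequality over $s$, $e$ and the two choices of $\psi$.

By Jensen's inequality, $|\partial_r(A_1-A_3)|^2\le\frac4\pi\sum_{i=1,3}\int|\partial_rw_{K_i}|^2d\theta$, and likewise for $A_2-A_4$. The regions $\{r<2\sigma\}$ are disjoint, so the first term contributes at most $(2T/\pi)(2/\sqrt\pi)\|w\|$.

In the second term, $\psi$ is a sum of two differences $A_{K'}-A_K$ across faces, and $\delta'_F\lesssim r$ by \eqref{eq:cone}. By \eqref{eq:vol}, \eqref{eq:arc} and \eqref{eq:mean}, this term contributes $O(T^{1/2}\|w\|)$.

Thus \eqref{eq:lift2} becomes $\|z^{\rm f}\|\le(4T/\pi^2+C\Lambda^{1/2})\|w\|$. The theorem follows from \eqref{eq:kappa}, \eqref{eq:z} and \eqref{eq:wire}. \qed
\end{proof}

\section{Lower bounds}

We now allow any space $\Wt$, so the constraints may be adaptive or nonlocal. We call a projection $E$ \emph{facewise} if $Ew$ vanishes at the interior nodes of an interface face whenever $w\in\Wt$ vanishes on the two subdomains that share it. All nodal weightings are facewise, and so is deluxe scaling \cite{PD}.

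The number of constraints is $\codim\Wt$, the codimension in $W$. For subobjects it is comparable to the size of the coarse problem. Our test functions vary on a logarithmic scale, in the spirit of \cite{BS,BH}. We use enough of them to satisfy any given set of constraints.

\begin{theorem}\label{thm:lower}
Consider the model partition. Let $\codim\Wt\le mN$ with $m\ge1$, and let $E$ be facewise. Put $\lambda_m=1+\log_+(H/(mh))$. Then
\[
\kappa\ge c\Big(1+\frac1m\log\frac Hh\Big)^2\quad(n=2),\qquad
\kappa\ge\frac{16}{\pi^4}\lambda_m^2-C\lambda_m^{3/2}\quad(n=3).
\]
\end{theorem}
\begin{proof}
A \emph{block} consists of four subdomains $K_1,\dots,K_4$, numbered cyclically modulo four, around a common vertex ($n=2$) or edge ($n=3$). Put $F_i=K_i\cap K_{i+1}$. We use cylindrical coordinates with origin at the centre of the block, and omit $s$ when $n=2$. Traces on the faces $F_i$ are regarded as functions of $(r,s)$, with the seminorm
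\[
|\varphi|_*^2=\iint_{h<r<H/4,\ |s|<H/4}\varphi^2\,\frac{dr\,ds}r .
\]

\emph{Step 1: test functions.} Let $0<\ell\le H/4$, and let $M\ge1$ be an integer. Put
\[
T=\frac1M\log\frac\ell h\quad(n=2),\qquad T=\log\frac\ell{8Mh}\quad(n=3).
\]
Suppose that $T\ge T_0$, a sufficiently large constant. We construct an $M$-dimensional space of functions $\varphi(r,s)$ whose interpolants $u=I_h\varphi$ are supported in the ball of radius $\ell$ about the origin and satisfy
\begin{equation}\label{eq:test}
\big|u|_{F_i}-\varphi\big|_*\le\frac CT|\varphi|_*,\qquad\|u\|^2\le\frac{B}{T^2}|\varphi|_*^2 .
\end{equation}
Here $B=C$ for $n=2$, and $B=\frac{\pi^3}2(1+CT^{-1/2})$ for $n=3$. No element will meet the supports of two different basis functions $\varphi_1,\dots,\varphi_M$, so it suffices to check \eqref{eq:test} for each of them.

For $n=2$, take
\[
\varphi_j=\max\big\{0,\ T/4-|\log(r/h)-(j-\tfrac12)T|\big\}.
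\]
Then $|\nabla\varphi_j|\le1/r$, and $r$ varies by at most a factor of two on each element that meets the support. Hence $|\varphi_j|_*^2\simeq T^3$ and $\|I_h\varphi_j\|^2\lesssim T$. Also $|\varphi_j-I_h\varphi_j|\lesssim h/r$, which has bounded $*$-seminorm. This gives \eqref{eq:test}.

For $n=3$, put $b=\ell/(8M)=he^T$, and fix a smooth $\eta\ne0$ supported in $(-1,1)$. Take
\[
\varphi_j=\eta\big(s/b-4(j-1)\big)\,\phi(r),\qquad
\phi(r)=\cos\Big(\frac\pi{2T}\log\frac rh\Big)\quad(h\le r\le b),
\]
with $\phi=1$ for $r<h$ and $\phi=0$ for $r>b$. Direct integration gives
\[
|\varphi_j|_*^2\simeq bT,\qquad\int_\Omega|\partial_r\varphi_j|^2=2\pi\Big(\frac\pi{2T}\Big)^2|\varphi_j|_*^2=\frac{\pi^3}{2T^2}|\varphi_j|_*^2 .
\]
Since $0\le\phi\le\frac\pi{2T}\log(b/r)$ for $r<b$, we also have
\[
\int_\Omega|\partial_s\varphi_j|^2\lesssim\frac b{T^2},\qquad
|\nabla\varphi_j|\lesssim\frac1{T(h+r)},\qquad
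|D^2\varphi_j|\lesssim\frac1{Tr^2}\quad(h<r<b).
\]
To bound the interpolation error, use the gradient bound on the elements that meet $\{r\le2h\}$ or $\{r=b\}$. The relevant ones have total volumes $O(h^2b)$ and $O(hb^2)$, respectively. On the other elements, use the bound on $D^2\varphi_j$. The result is $\|\varphi_j-I_h\varphi_j\|^2\lesssim b/T^2$. Finally, $|\varphi_j-I_h\varphi_j|\lesssim h/(Tr)$ for $r>h$, and the squared $*$-seminorm of this error is $O(b/T^2)$. This proves \eqref{eq:test}.

\emph{Step 2: an inequality for every facewise weighting.} Take a collection of blocks with disjoint interiors. Choose a function $\varphi$ in each, not all zero, and let $u\in U$ be the sum of their interpolants. Let $w_i\in W$ equal $u$ on the subdomain $K_i$ of every block, and zero elsewhere. Suppose that
\begin{equation}\label{eq:adm}
w_1,w_2,w_3,w_4\in\Wt ,
\end{equation}
and put $v_i=Qw_i$. At the interior nodes of $F_i$ we have $v_{i+2}=v_{i+3}=0$, because $E$ is facewise. Since $\sum_iEw_i=Eu=u$, we also have $v_i+v_{i+1}=u$ there. These identities hold throughout the region that defines $|\cdot|_*$, since the face elements meeting it have only interior nodes.

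The traces of $v_{i+1}-v_{i-1}$ on the faces $F_i$ and $F_{i-1}$ of $K_i$ therefore differ by
\[
d_i=v_{i+1}|_{F_i}+v_{i-1}|_{F_{i-1}},\qquad\text{and}\qquad\sum_id_i=\sum_iu|_{F_i}.
\]
By \eqref{eq:arc} and \eqref{eq:test}, in each block,
\[
\sum_i|v_{i+1}-v_{i-1}|^2_{H^1(K_i)}\ge\frac2\pi\sum_i|d_i|_*^2\ge\frac1{2\pi}\Big|\sum_id_i\Big|_*^2\ge\frac8\pi\Big(1-\frac CT\Big)^2|\varphi|_*^2 .
\]
Summed over the blocks, the left side is at most
\[
\|Q(w_1-w_3)\|^2+\|Q(w_2-w_4)\|^2\le\|Q\|^2\|u\|^2 .
\]
We have $U_I\ne\{0\}$ because $T\ge T_0$. Thus \eqref{eq:kappa} and \eqref{eq:test} give $\kappa\ge\frac8{\pi B}(T-C)^2$, that is,
\begin{equation}\label{eq:low}
\kappa\ge cT^2\quad(n=2),\qquad\kappa\ge\frac{16}{\pi^4}T^2-CT^{3/2}\quad(n=3).
\end{equation}

\emph{Step 3: counting.} There are at least $N/9$ blocks with disjoint interiors. Take $\ell=H/4$ and $M=\lfloor36m\rfloor+1$. The functions $\varphi$ then have more than $4mN$ free coefficients, while \eqref{eq:adm} imposes at most $4mN$ homogeneous linear conditions. Hence a nonzero solution exists.

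For these values, $T\ge c\,m^{-1}\log(H/h)-C$ when $n=2$, and $T=\log(H/(mh))+O(1)$ when $n=3$. If $T\ge T_0$, the theorem follows from \eqref{eq:low}. Otherwise it follows from $\kappa\ge1$. \qed
\end{proof}

\begin{corollary}\label{cor:opt}
Consider the model partition.
\begin{enumerate}
\item[(i)] Let $\kappa^*(m)$ be the infimum of $\kappa$ over all $\Wt$ with $\codim\Wt\le mN$ and all facewise $E$. There is a constant $m_0$ such that, for all $m\ge m_0$,
\[
\kappa^*(m)\simeq\Big(1+\frac1m\log\frac Hh\Big)^2\quad(n=2),\qquad
\kappa^*(m)=\frac{16}{\pi^4}\lambda_m^2+O(\lambda_m^{3/2})\quad(n=3).
\]
The families of Lemma~\ref{lem:graded}, with the weights \eqref{eq:E}, attain these estimates.
\item[(ii)] Let $n=3$. Cut the subdomains into cubes of side $L\in[h,H]$, and constrain all their vertices, edges and faces on $\Gamma$, as in \cite{BMN}. Then
\[
\kappa=\frac{16}{\pi^4}\log^2\frac Lh+O\Big(\big(1+\log\tfrac Lh\big)^{3/2}\Big).
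\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, choose $m_0\geq1$ so that the family of Corollary~\ref{cor:upper} with parameter $m/m_0$ has at most $mN$ constraints. For $n=2$ we are done. For $n=3$, apply Theorem~\ref{thm:const} with $L=\max\{h,m_0H/m\}$.

(ii) This family is $L$-graded. On this grid the weights of \cite{BMN} coincide with \eqref{eq:E}, so Theorem~\ref{thm:const} gives the upper bound. For the lower bound, use one block and $\ell=L/4$ in the proof of Theorem~\ref{thm:lower}. Only boundedly many subobjects meet the ball of radius $\ell$. Hence \eqref{eq:adm} has a nonzero solution with $M=O(1)$, and \eqref{eq:low} applies with $T=\log(L/h)+O(1)$. \qed
\end{proof}

\begin{remark}
On cubes, uniform subobjects with $m$ constraints per subdomain have $L\simeq H/\sqrt m$. For $m\simeq H/h$, their condition number is thus asymptotic to $(4/\pi^4)\log^2(H/h)$, while graded subobjects give $\kappa=O(1)$. The case $L=H$ of part (ii) gives the leading constant of standard BDDC with vertex, edge and face constraints.
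\end{remark}

\section{Conclusion}

Grading the subobjects preserves the bound $C(1+\log(L/h))^2$ and its robustness with respect to cellwise coefficient jumps. In 3D it reduces the number of constraints per cell from order $(H/L)^2$ to order $H/L$. For the Laplacian on square or cubic subdomains, these averages are optimal in order among all constraints and facewise weightings, and in 3D they also attain the optimal leading constant. In that setting, any method with a facewise weighting, adaptive or not, needs on the order of $\log(H/h)$ constraints per subdomain in 2D, and $H/h$ in 3D, to keep $\kappa$ bounded. The lower bounds do not apply to weightings that couple more than two subdomains on a face. The constant $16/\pi^4$ is asymptotic, and we have not measured how the methods compare at moderate values of $H/h$.

\end{document}
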